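# Minimax Limits of Instrument Borrowing in Mendelian Randomization with Independent Non-Normal Direct Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instrument borrowing seeks to improve Mendelian randomization (MR) for a primary outcome by using an auxiliary outcome with similar invalid instruments. We determine how large the improvement can be. We consider $K$ independent instruments with sub-Gaussian effects and normal errors of known, fixed covariance. Exposure effects have a bounded density, and a positive fraction of instruments is valid for all outcomes. Invalid instruments carry an otherwise unrestricted confounder effect plus independent, non-normal, trait-specific direct effects. If at most a fraction $\varepsilon$ of instruments is invalid for the primary outcome only, the minimax error is of order $K^{-1/2}+\varepsilon$, without any majority, plurality or InSIDE assumption. From the primary outcome alone the effect is not identified, and with a two-thirds valid majority the best rate is $(\log K)^{-1/2}$. The optimal estimator cancels invalid instruments with complex weights. We also show that the root-$K$ rate fails for normal direct effects. Finally, when direct effects shrink so that coheterogeneity is at least $1-\kappa$, the optimal constant grows exponentially in $1/\kappa$. Choosing the most coheterogeneous trait can therefore forfeit the entire gain in rate.

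**Key Words:** Coheterogeneity; Deconvolution; Horizontal pleiotropy; Invalid instruments; Mendelian randomization; Minimax lower bound.

## 1 Introduction

Robust MR methods must separate a causal effect from the pleiotropic effects of genetic instruments. Some require valid instruments to form a majority or a plurality (Bowden et al., 2016; Hartwig et al., 2017; Guo et al., 2018). Others require pleiotropy to be independent of instrument strength, the InSIDE assumption. Mo and Zhao (2026) obtain parametric rates by combining independence of this kind with non-normality. Heritable confounders violate such independence (Morrison et al., 2020).

Chattopadhyay and Chatterjee (2026), hereafter CC, proposed drawing on a second outcome instead. They choose an auxiliary trait with a large coheterogeneity statistic, which is a correlation of pleiotropic effects. They then apply bivariate versions of two robust estimators, IB-Mode and IB-PRESSO. Their simulations show gains in power that grow with the overlap of the invalid instruments. Their theory concerns the coheterogeneity statistic, and leaves open how much any method can gain for the causal effect.

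Existing minimax theory gives little reason to expect much. When pleiotropic effects are comparable to standard errors, single-outcome MR resembles estimating a normal mean when a fixed minority of observations have shifted means. The optimal rate there is $(\log K)^{-1/2}$ (Kotekal and Gao, 2024). It stays logarithmic for ordinarily smooth shift distributions (Cai and Jin, 2010) and for multivariate observations (Diakonikolas et al., 2025).

In this article, we show that the structural equations of CC permit far better. They contain direct effects that are independent across traits. If these effects are sub-Gaussian and non-normal, and the invalid sets overlap fully, one auxiliary trait yields the rate $K^{-1/2}$ under the regularity conditions below. This is the rate of an analyst who knows the valid instruments. Lower bounds then give the exact order of the loss from incomplete overlap, quantify the cost of high coheterogeneity, and show that non-normality is necessary.

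The method uses complex zeros of moment generating functions, an idea with several precedents. Lane and Bates (1987) used zero sets for multidimensional blind deconvolution. Gassiat et al. (2022) used them to identify a signal observed with unknown noise having independent components, with logarithmic rates. Xiao et al. (2026) use zeros to build annihilating functions in independent component analysis. The new step here is to play the zeros of two traits against each other, which gives a uniform root-$K$ bound although neither set of zeros is known.

## 2 Methods

### 2.1 Background Setup and Notations

Let $X$ be the exposure, $Y_1$ the primary outcome and $Y_2,\dots,Y_L$ auxiliary outcomes, with $L\ge2$ fixed. For instruments $k=1,\dots,K$ we observe
$$\hat{\mathbf b}_k=\mathbf b_k+\mathbf e_k,\qquad \mathbf e_k\sim\mathcal N(0,\Omega).$$
All $\mathbf b_k$ and $\mathbf e_k$ are independent. The matrix $\Omega$ is known and positive definite, and may reflect sample overlap. It is fixed as $K$ grows, so individual instruments cannot be reliably classified. Any selection of instruments is assumed to use independent data.

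Each $\mathbf b_k$ is a copy of $\mathbf b=(\beta_X,\beta_{Y_1},\dots,\beta_{Y_L})^\top$, where
$$\beta_{Y_l}=\theta_l\beta_X+S_l(\xi_l+\delta_l),\qquad l=1,\dots,L.\tag{1}$$
Here $\theta_l$ is the causal effect, $S_l\in\{0,1\}$ indicates invalidity, $\xi_l$ is the effect through confounders, and $\delta_l$ is the direct effect. We assume that
$$\delta_1,\ \dots,\ \delta_L\ \text{ and }\ (\beta_X,\mathbf S,\boldsymbol\xi)\ \text{ are mutually independent.}$$
Dependence within $(\beta_X,\mathbf S,\boldsymbol\xi)$ is unrestricted, so InSIDE may fail through any number of confounders. This is the generative model of CC with its normal distributions replaced by unknown ones.

Throughout, conditions (C1)–(C3) of Appendix A.1 hold with a fixed large constant $M$. They require bounded causal effects and sub-Gaussian tails, a bounded density for $\beta_X$, and a fraction at least $1/M$ of instruments valid for all outcomes.

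Let $H_l(z)=\mathbb Ee^{z\delta_l}$ for $z\in\mathbb C$. Define $\mathcal P(R,\varepsilon)$ as the class of these models in which
$$\text{each }H_l\text{ has a zero in }\{|z|\le R\},\tag{2}$$
$$\Pr(S_1=1,\ S_2=\dots=S_L=0)\le\varepsilon.\tag{3}$$
Condition (2) quantifies non-normality. A sub-Gaussian $H_l$ is entire of order at most two. If it has no zero, Hadamard's theorem makes it the exponential of a quadratic. Thus every sub-Gaussian law other than a normal or a point mass satisfies (2) for some $R$.

Let $\mathcal P^+(R,\varepsilon)$ be the subclass with a weighted valid majority,
$$\mathbb E\{\beta_X^2(1-S_1)\}\ge\tfrac23\,\mathbb E\beta_X^2.\tag{4}$$
For a class $\mathcal P$, the minimax risk is $\mathcal R_K(\mathcal P)=\inf_{\hat\theta_1}\sup_{\mathcal P}\mathbb E|\hat\theta_1-\theta_1|$. We write $\mathcal R_K^{(1)}(\mathcal P)$ when estimators may use only the data on $X$ and $Y_1$. Constants $c,C>0$ depend only on $(M,L,\Omega)$ unless stated otherwise.

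### 2.2 IB-Zero

For $\mathbf t=(t_0,\dots,t_L)\in\mathbb C^{L+1}$, the function $F(\mathbf t)=\mathbb Ee^{\mathbf t^\top\mathbf b}$ has the unbiased estimator
$$\hat F(\mathbf t)=\frac1K\sum_{k=1}^K\exp\big(\mathbf t^\top\hat{\mathbf b}_k-\tfrac12\mathbf t^\top\Omega\mathbf t\big).$$
By independence, the contribution to $F$ of any validity pattern $\mathbf s$ with $s_l=1$ contains the factor $H_l(t_l)$. Hence
$$H_l(t_l)=0\ \text{ and }\ s_l=1\quad\Longrightarrow\quad\mathbb E\big(e^{\mathbf t^\top\mathbf b};\,\mathbf S=\mathbf s\big)=0.\tag{5}$$
So weighting by $e^{w\beta_{Y_2}}$ at a zero $w$ of $H_2$ cancels all instruments invalid for $Y_2$, whatever their confounder effects.

The zeros are unknown, so we search for weights under which the residual $\beta_{Y_1}-a\beta_X$ appears to vanish. Put $U=LMR$ and $\gamma=1/(128M^5)$. For real $|a|\le M$ and $\mathbf w\in\mathbb C^{L-1}$ with $\|\mathbf w\|_\infty\le R$, define
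$$Q(a,\mathbf w)=\sup_{|u|\le3U,\ |t|\le R}\big|\hat F(u-at,t,\mathbf w)-\hat F(u,0,\mathbf w)\big|,$$
where $u$ and $t$ are complex. Write $\operatorname{osc}G=\sup_{|u|,|u'|\le U}|G(u)-G(u')|$. The **IB-Zero** estimator is the first component of a measurable minimizer of $Q$ subject to
$$\operatorname{osc}\hat F(\cdot,0,\mathbf w)\ge\gamma.$$
The constraint excludes weights that cancel every instrument. If no weight is feasible, the estimate is zero. With one auxiliary trait the search has three real parameters, and it does not use $\varepsilon$.

The fitted weight need not be close to a zero of $H_2$. The primary trait protects against this. At a zero $t=z$ of $H_1$, and at $\bar z$, only instruments valid for $Y_1$ contribute, whatever the weight. Comparing these two points forces $a$ to be close to $\theta_1$.

### 2.3 The Gain from Instrument Borrowing

**Theorem 1 (Minimax rates).** *Assume model (1) and (C1)–(C3), and fix $R\ge3$. The following hold for all $K\ge2$ and $\varepsilon\in[0,1]$, with constants depending only on $(M,L,\Omega,R)$.*

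*(i) **Without a majority.***
$$\mathcal R_K\{\mathcal P(R,\varepsilon)\}\asymp K^{-1/2}+\varepsilon,\qquad \mathcal R_K^{(1)}\{\mathcal P(R,\varepsilon)\}\asymp1.$$
*IB-Zero attains the first rate.*

*(ii) **With the majority (4).***
$$\mathcal R_K\{\mathcal P^+(R,\varepsilon)\}\asymp\min\big\{K^{-1/2}+\varepsilon,\ (\log K)^{-1/2}\big\},$$
$$\mathcal R_K^{(1)}\{\mathcal P^+(R,\varepsilon)\}\asymp(\log K)^{-1/2}.$$

*Remark 1.* For $L=2$, the overlap measure of CC is $D_{\rm ov}=\Pr(S_1=S_2=1)/\Pr(S_1+S_2\ge1)$. Theorem 1 remains true with (3) replaced by $D_{\rm ov}\ge1-\varepsilon$. Indeed, this condition implies (3), and our lower-bound models have $1-D_{\rm ov}\le4\varepsilon$. Under a majority, borrowing therefore improves the worst-case rate exactly when $1-D_{\rm ov}=o\{(\log K)^{-1/2}\}$. It gives the parametric rate exactly when $1-D_{\rm ov}=O(K^{-1/2})$.

*Remark 2.* Condition (3) asks only that the auxiliary invalid sets nearly cover the primary one. A highly pleiotropic auxiliary trait with small $D_{\rm ov}$ can suffice. So can a fixed number of traits that each cover a part, with no loss in rate.

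### 2.4 The Role of Coheterogeneity

Let $L=2$, let $r_l$ be the residual from the population regression of $\beta_{Y_l}$ on $\beta_X$ through the origin, and let $\tau_l^2=\mathbb Er_l^2$. With first-order precision weights, which are proportional to $\beta_X^2$, the population coheterogeneity of CC is
$$\rho_{CH}=\mathbb E(r_1r_2)/(\tau_1\tau_2).$$
Since $\delta_l$ is independent of $\beta_X$ and of the other outcome's effects,
$$\Pr(S_l=1)\operatorname{Var}(\delta_l)\le(1-\rho_{CH}^2)\tau_l^2 .$$
With a fixed invalid fraction, $\rho_{CH}\ge1-\kappa$ thus forces direct effects of size $O(\sqrt\kappa)$. Scaling a fixed law by $\sqrt\kappa$ multiplies its zeros by $\kappa^{-1/2}$. Accordingly, let $\mathcal Q(\kappa)$ consist of the models in $\mathcal P^+(10\kappa^{-1/2},0)$ with $S_1=S_2$ and $\rho_{CH}\ge1-\kappa$.

**Theorem 2 (Cost of high coheterogeneity).** *Assume model (1) with $L=2$ and (C1)–(C3). For all sufficiently small $\kappa>0$ and all $K\ge2$,*
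$$\mathcal R_K\{\mathcal Q(\kappa)\}\ge c\min\big\{e^{c/\kappa}K^{-1/2},\ (\log K)^{-1/2}\big\}.$$
*Conversely, $\limsup_{K\to\infty}\sqrt K\,\mathcal R_K\{\mathcal Q(\kappa)\}\le e^{C/\kappa}$.*

*Remark 3.* Overlap is perfect in $\mathcal Q(\kappa)$, and the lower bound holds even if the law of the direct effects is known. Yet no method improves on the single-outcome rate until $K$ is exponentially large in $1/\kappa$.

### 2.5 Normal Direct Effects

The simulations of CC use normal direct effects, which (2) excludes. This exception cannot be removed.

**Theorem 3 (Necessity of non-normality).** *Fix $v\ge0$, and let $M$ be large enough in terms of $v$. Let $\mathcal G_v$ be the class of models (1) with $L=2$, $S_1=S_2$ and $\delta_1,\delta_2\sim\mathcal N(0,v)$ that satisfy (C1)–(C3) and (4). There is $c>0$, depending also on $v$, such that for all $K\ge2$,*
$$\mathcal R_K(\mathcal G_v)\ge cK^{-1/2+c}.$$

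Thus, for a fixed common sub-Gaussian law of the direct effects, complete overlap and large $M$, the root-$K$ rate is attainable if and only if that law is neither normal nor degenerate.

## 3 Examples

**The most coheterogeneous trait can be the wrong choice.** Consider the models in $\mathcal P^+(3,0)$ with $L=2$, $S_2=S_1$, $\Pr(S_1=1)=1/4$, $\xi_2=0$ and $\mathbb E\delta_2=0$. The coheterogeneity of $Y_2$ with $Y_1$ is zero. Now offer a second candidate $Y_3$, caused by $X$ and $Y_1$ and with no genetic effects of its own:
$$\beta_{Y_3}=a_0\beta_X+a_1\beta_{Y_1},\qquad a_0\text{ and }a_1\ne0\text{ fixed}.$$
Its coheterogeneity with $Y_1$ is $\pm1$, so the population version of the rule of CC selects it.

By Theorem 1, borrowing from $Y_2$ gives error $O(K^{-1/2})$. Every estimator based on $(X,Y_1,Y_3)$ has worst-case error at least of order $(\log K)^{-1/2}$. To see this, note that those data can be simulated from $\beta_X$ and $\beta_{Y_1}+\mathcal N(0,\omega^2)$ for a small fixed $\omega>0$. The pair of models in Step 4 of Appendix A.3 lies in the present class and gives the bound.

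**IB-Mode does not attain the optimal rate.** Take the favourable case in which $\beta_X\in[1,2]$ is observed without error and the two outcome errors are independent standard normals. Let $S_1=S_2$, $\Pr(S_1=1)>0$ and $\xi_1+\delta_1>0$.

IB-Mode maximizes a weighted Gaussian kernel density estimate of the Wald ratios, with bandwidths of order $K^{-1/6}$. By Fourier inversion its stochastic error is uniformly $O_p(K^{-1/2+1/3})$. It therefore converges uniformly to a multiple of
$$f(y_1,y_2)=\mathbb E\Big[\beta_X^4\exp\Big\{-\tfrac12\sum_{l=1}^2(\beta_Xy_l-\beta_{Y_l})^2\Big\}\Big].$$
Differentiation gives $\partial f/\partial y_1>0$ whenever $y_1\le\theta_1$. The maximizers of $f$ thus form a compact subset of $\{y_1>\theta_1\}$, and IB-Mode is inconsistent in this regime. Under (C1)–(C3) and (2), IB-Zero still has error $O(K^{-1/2})$, because its analysis does not need $\Omega$ to be nonsingular.

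## 4 Discussion

With independent non-normal direct effects and nearly complete overlap, instrument borrowing can replace a logarithmic rate by the parametric one. It can also identify an effect that one outcome does not. The gain comes from pleiotropy that is specific to each trait but carried by the same instruments. Coheterogeneity increases with overlap, as CC show, but it decreases with trait-specific pleiotropy. It therefore cannot by itself rank auxiliary traits.

The results have limitations. They are worst-case statements for many instruments of bounded strength, and do not contradict the finite-sample gains reported by CC. Independence of the direct effects is substantive, and fails if one outcome causes the other. The constants for IB-Zero are large, and Theorem 2 shows that their exponential growth in $R^2$ is unavoidable. We have not derived a limit distribution or studied the estimator numerically.

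## Appendix A. Regularity conditions and proofs

### A.1 Regularity conditions and upper bounds in Theorem 1

The constant $M$ is at least a sufficiently large absolute constant.

- **(C1)** *Bounded effects and light tails.* For each $l$, $|\theta_l|\le M$ and $\mathbb E\exp(\delta_l^2/M)\le M$. Also $\mathbb E\{\exp(\|\mathbf b\|^2/M)\mid\mathbf S\}\le M$ almost surely.
- **(C2)** *Continuous instrument strength.* $\beta_X$ has a density bounded by $M$.
- **(C3)** *Jointly valid instruments.* $\Pr(\mathbf S=\mathbf 0)\ge1/M$.

By (C2), $\Pr\{|\beta_X|\le1/(4M^2)\}\le1/(2M)$. With (C3) this gives
$$\mathbb E(\beta_X^2;\,\mathbf S=\mathbf 0)\ge1/(32M^5)=4\gamma.\tag{6}$$
By (C1) and Jensen's inequality, a single number $B=e^{CR^2}$ bounds:

- $F$, its derivatives up to order two, and $\mathbb E(e^{\mathbf t^\top\mathbf b}\mid\mathbf S)$, in modulus, on $\|\mathbf t\|_\infty\le4U$;
- $|H_1'|$ on $|z|\le R$, and $1/H_1$ on $[-R,R]$.

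*Step 1. Uniform error.* Let $Z(r)=\sup_{\|\mathbf t\|_\infty\le r}|\hat F-F|$ for $r\ge1$. By Cauchy's formula, $Z(r)$ is at most $2^{L+1}$ times the average of $|\hat F-F|$ over the torus of radius $2r$. There each summand of $\hat F$ has second moment at most $e^{Cr^2}$. Hence
$$\mathbb EZ(r)^2\le e^{Cr^2}/K.\tag{7}$$
Put $Z=Z(4U)$ and $\zeta=4Z+2B\varepsilon$. In Steps 2–4 assume $\zeta\le\gamma$.

*Step 2. The true zeros fit.* Let $\mathbf w^\circ=(w_2^\circ,\dots,w_L^\circ)$ consist of zeros supplied by (2). By (5), only patterns with $S_2=\dots=S_L=0$ contribute to $F(\cdot,\cdot,\mathbf w^\circ)$. Thus
$$F(u,0,\mathbf w^\circ)=W\Big(u+\sum_{l\ge2}\theta_lw_l^\circ\Big),\qquad W(u)=\mathbb E(e^{u\beta_X};\,S_2=\dots=S_L=0).$$
By (6), $W(1)+W(-1)-2W(0)\ge4\gamma$. Since $|\sum_{l\ge2}\theta_lw_l^\circ|+1\le U$, we get $\operatorname{osc}F(\cdot,0,\mathbf w^\circ)\ge2\gamma$. As $2Z\le\gamma/2$, the weight $\mathbf w^\circ$ is feasible.

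In $F(u-\theta_1t,t,\mathbf w^\circ)$, the contribution of $\mathbf S=\mathbf 0$ does not depend on $t$. The only other contributing pattern has probability at most $\varepsilon$. Therefore $Q(\theta_1,\mathbf w^\circ)\le2Z+2B\varepsilon$.

*Step 3. An error produces an approximate period.* Let $(\hat a,\hat{\mathbf w})$ be the minimizer, and put $G(u)=F(u,0,\hat{\mathbf w})$. By feasibility and Step 2, $\operatorname{osc}G\ge\gamma/2$ and
$$|F(u-\hat at,t,\hat{\mathbf w})-G(u)|\le\zeta\qquad(|u|\le3U,\ |t|\le R).\tag{8}$$
Let $z$ be a zero of $H_1$ with $|z|\le R$. Then $\bar z$ is also a zero. Moreover $|\operatorname{Im}z|\ge B^{-2}$, because $B^{-1}\le H_1(\operatorname{Re}z)\le B|\operatorname{Im}z|$. For $t\in\{z,\bar z\}$, (5) gives
$$F(u-\hat at,t,\hat{\mathbf w})=V\{u+(\theta_1-\hat a)t\},$$
where $V(u)=\mathbb E\{\exp(u\beta_X+\sum_{l\ge2}\hat w_l\beta_{Y_l});\,S_1=0\}$, with $\hat{\mathbf w}$ held fixed.

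Put $h=2(\theta_1-\hat a)\operatorname{Im}z$, so that $|h|\le4MR\le2U$. The pairs $(u,z)$ and $(u+ih,\bar z)$ give the same argument of $V$. Applying (8) to both yields
$$\sup_{|u|\le U}|G(u+ih)-G(u)|\le2\zeta.\tag{9}$$

*Step 4. The period is small.* Let $h_0=\gamma/(4UB)$. We claim there is $\zeta_0\in(0,\gamma]$, depending only on $(M,L,\Omega,R)$, such that $\zeta\le\zeta_0$ implies $|h|\le h_0$.

Otherwise there is a sequence of models, weights and shifts with $h_0\le|h|\le2U$ and $\operatorname{osc}G\ge\gamma/2$, along which the left side of (9) tends to zero. Pass to a subsequence on which the weights, the shifts and the laws of $\mathbf b$ converge. By (C1), the moment generating functions converge locally uniformly. The limiting law of $\beta_X$ still has density at most $M$.

The limiting $G$ is entire and has period $ih\ne0$. By the Riemann–Lebesgue lemma, $G(u)=G(u+inh)\to0$ as $n\to\infty$. So $G\equiv0$, which contradicts $\operatorname{osc}G\ge\gamma/2$ and proves the claim.

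Now let $\zeta\le\zeta_0$. Since $\operatorname{osc}G\ge\gamma/2$, some $|u|\le U$ has $|G'(u)|\ge\gamma/(4U)$. Taylor's theorem and (9) give
$$2\zeta\ge\frac{\gamma|h|}{4U}-\frac{Bh^2}{2}\ge\frac{\gamma|h|}{8U}.$$
Hence $|\hat a-\theta_1|\le8UB^2\zeta/\gamma$.

*Step 5. Risk of IB-Zero.* On $\{\zeta>\zeta_0\}$ the error is at most $2M$. By (7) and Markov's inequality for $\zeta^2$,
$$\mathbb E|\hat a-\theta_1|\le e^{CR^2}(K^{-1/2}+\varepsilon)+C_R(K^{-1}+\varepsilon^2),\tag{10}$$
where $C_R$ may also depend on $R$. This proves the first upper bound in (i). The second is trivial.

*Step 6. One outcome with a majority.* Let
$$k(y)=\int_{-1}^1(1-|t|)e^{ity}\,dt,\qquad\text{so that}\quad 0\le k(y)\le\min(1,4/y^2),\quad k(0)=1.$$
For $T_0=c\sqrt{\log K}$ define
$$\Psi(a)=\mathbb E\big[\beta_X^2\,k\{T_0(\beta_{Y_1}-a\beta_X)\}\big]=\int_{-1}^1(1-|t|)\,\partial_{t_0}^2F(-iaT_0t,iT_0t,\mathbf 0)\,dt.$$
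Let $\tilde a$ maximize the plug-in version $\hat\Psi$ over $[-M,M]$. It uses only the data on $X$ and $Y_1$. By Cauchy's estimate and (7), $\mathbb E\sup_a|\hat\Psi-\Psi|^2\le CK^{-1/2}$ if $c$ is small.

Put $m=\mathbb E\beta_X^2\ge4\gamma$. By (4),
$$\Psi(\theta_1)\ge\frac{2m}3,\qquad \Psi(a)\le\frac m3+\frac4{T_0^2(a-\theta_1)^2}.$$
Except with probability $CK^{-1/2}$, we have $\sup_a|\hat\Psi-\Psi|\le m/24$. Then $\Psi(\tilde a)\ge7m/12$, so $|\tilde a-\theta_1|\le4/(T_0\sqrt m)$. The risk of $\tilde a$ is therefore at most $C(\log K)^{-1/2}$. Together with (10), this proves the upper bounds in (ii). ∎

### A.2 Tools for the lower bounds

Write $[y]$ for the unit mass at $y$, and $\|\mu\|$ for the total mass of $|\mu|$. Say that $\mu$ is $O_*(m)$ if $\int e^{c\|y\|^2}d|\mu|\le Cm$ with absolute constants $c,C$. The convolution or product of $O_*(m)$ and $O_*(m')$ measures is $O_*(mm')$. We use this to check (C1).

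Each lower bound compares two models, with $\theta_1=\Delta\le1/2$ and $\theta_1=0$. In both, $\beta_X=x$ is uniform on $[1,2]$ and independent of $\mathbf S$. For $l\ge3$ we set $\theta_l=S_l=0$ and give $\delta_l$ the law of $\delta_1$. Put
$$d=\Delta x,\qquad D=[d]-[0].$$
Because $\boldsymbol\xi$ may depend on $(x,\mathbf S)$, the conditional law of the invalid coordinates $\theta_lx+\xi_l$ can be chosen freely.

Fix $\omega>0$ with $\omega^2I\preceq\Omega$, and let $\phi$ be the $\mathcal N(0,\omega^2I_2)$ density. We may assume that $x$ is observed exactly and that $(\beta_{Y_1},\beta_{Y_2})$ is observed with error density $\phi$. The actual data can be generated from these by adding noise.

Let $\mu,\mu'$ be the two laws of $(\beta_{Y_1},\beta_{Y_2})$ given $x$, and put $p=\mu*\phi$ and $p'=\mu'*\phi$. Le Cam's two-point argument gives
$$\sup_x\int\frac{(p-p')^2}{p+p'}\le\frac1{4K}\quad\Longrightarrow\quad\text{minimax risk}\ge\frac\Delta4.\tag{11}$$
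Indeed, the integral dominates $\int(\sqrt p-\sqrt{p'})^2$. The two sample laws are then within total variation distance $1/2$, so the two risks sum to at least $\Delta/2$.

In our constructions $\xi_l+\delta_l$ may have an atom at zero. This is inessential. Adding to each $\xi_l$ an independent uniform variable on a short enough interval removes the atom and changes the sample laws arbitrarily little. The bounds therefore also hold if invalid instruments must have non-zero pleiotropy.

Matching two laws at low frequencies is the usual route to logarithmic lower bounds (Cai and Jin, 2010; Kotekal and Gao, 2024). The next lemma does so with light tails, using M. Riesz's interpolation formula (see Boas, 1954) with a Gaussian window.

**Lemma 1.** *Let $K\ge2$ and $T=C_0\sqrt{\log K}$, with $C_0$ large enough in terms of $\omega$. For $0<d\le1$ there is a signed measure $\nu$ on $\mathbb R$, of total mass zero, that is $O_*(Td)$ and has $\|\nu\|\le Td$. After convolution with $\phi$, the image of $D-\nu$ under $y\mapsto(y,0)$, or under $y\mapsto(y,y)$, has norm at most $d/(100K^2)$.*

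*Proof.* Let $y_j=(j+\frac12)\pi/T$ for $j\in\mathbb Z$, and set
$$\lambda=\sum_j\frac{(-1)^je^{-y_j^2}}{Ty_j^2}\,[y_j].$$
This measure is odd, and $\int e^{y^2}d|\lambda|=T$. Let $\nu$ be its convolution with Lebesgue measure on $[0,d]$. The mass and size claims follow.

Take a measurable $g$ on $\mathbb R^2$ with $|g|\le1$. Let $f(y)$ be $g*\phi$ evaluated at $(y,0)$ or at $(y,y)$. Then $f$ is entire, with $|f(z)|\le\exp\{(\operatorname{Im}z)^2/\omega^2\}$. The residues of
$$\frac{f(z)e^{-z^2}}{z^2\cos Tz}$$
sum to $f'(0)-\int f\,d\lambda$. Put $A=1+\omega^{-2}$. On the lines $\operatorname{Im}z=\pm y$, this function has modulus at most $e^{Ay^2-(\operatorname{Re}z)^2}/(y^2\sinh Ty)$. Integrating over these lines with $y=T/(2A)$ gives
$$\Big|f'(0)-\int f\,d\lambda\Big|\le Ce^{-T^2/(4A)}\le\frac1{100K^2}.$$
Apply this to $f(\cdot+t)$, integrate over $t\in[0,d]$, and take the supremum over $g$. ∎

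### A.3 Lower bounds in Theorem 1

If all instruments are valid, the integral in (11) is at most $C\Delta^2$. This gives the bound $cK^{-1/2}$ for both classes. For the remaining terms let $\varepsilon>0$ and $\varepsilon_0=\min(\varepsilon,1/8)$.

*Step 1. Two laws for the direct effects.* Let $g=\mathcal N(0,1)$, and set
$$\eta=\tfrac12[0]+\tfrac12g,\qquad\eta'=\tfrac13[0]+\tfrac23g,\qquad\psi=3g+2g*g.$$
The moment generating functions of $\eta$ and $\eta'$ vanish where $z^2=2\pi i$ and $z^2=2(\pi i-\log2)$, respectively. In both cases $|z|<3$. Direct calculation gives
$$4\eta-3\eta'=[0],\qquad 6\,\eta*\eta'=[0]+\psi.\tag{12}$$
The first model has $\delta_1,\delta_2\sim\eta$, and the second has $\delta_1,\delta_2\sim\eta'$. In both, $\theta_2=0$. The patterns $(S_1,S_2)=(0,0),(1,0),(1,1)$ have probabilities $\pi_0,\ \varepsilon_0,\ 1-\pi_0-\varepsilon_0$, where $\pi_0\le3/4$. Thus
$$\mu=\pi_0[d]\otimes[0]+(\eta*A_1)\otimes[0]+(\eta\otimes\eta)*A_2,$$
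$$\mu'=\pi_0[0]\otimes[0]+(\eta'*A_1')\otimes[0]+(\eta'\otimes\eta')*A_2'.$$
We are free to choose non-negative $A_1,A_1'$ of mass $\varepsilon_0$, and non-negative $A_2,A_2'$ of mass $1-\pi_0-\varepsilon_0\ge1/8$.

*Step 2. Confounder effects.* For a signed measure $\nu$ of mass zero, define
$$\sigma_1=4\pi_0\,\psi*D,\qquad\sigma_1'=3\pi_0\,\psi*D,$$
$$\sigma_2=-24\pi_0(\eta'*\nu)\otimes[0],\qquad\sigma_2'=-18\pi_0(\eta*\nu)\otimes[0].$$
All four have mass zero. With $c_1,c_2\ge0$ to be chosen, put
$$m_1=3(|\sigma_1|+|\sigma_1'|)+c_1[0],\qquad m_2=9(|\sigma_2|+|\sigma_2'|)+c_2[(0,0)],$$
and set
$$A_1=\sigma_1+\eta'*m_1,\qquad A_1'=\sigma_1'+\eta*m_1,$$
$$A_2=\sigma_2+(\eta'\otimes\eta')*m_2,\qquad A_2'=\sigma_2'+(\eta\otimes\eta)*m_2.$$
These are non-negative because $\eta,\eta'\ge\frac13[0]$. Since $\|\psi*D\|\le5d\le10\Delta$, we can choose $c_1,c_2$ to give the required masses whenever
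$$210\Delta\le\varepsilon_0,\qquad378\,\pi_0\|\nu\|\le1/8.\tag{13}$$
The terms in $m_1$ and $m_2$ cancel from $\mu-\mu'$, and (12) leaves
$$\mu-\mu'=6\pi_0\{\eta*\eta'*(D-\nu)\}\otimes[0].\tag{14}$$
The measure $\psi*D$ is $O_*(d)$, hence $O_*(\varepsilon_0)$. So (C1) holds in every pattern provided $\nu$ is $O_*(1)$.

*Step 3. Parameters.* For (i), take $\nu=D$, $\pi_0=10^{-4}$ and $\Delta=\varepsilon_0/210$. Then (13) holds, both models lie in $\mathcal P(3,\varepsilon)$, and $\mu=\mu'$. The risk is at least $c\varepsilon$.

For (ii), take $\nu$ from Lemma 1, $\pi_0=3/4$ and
$$\Delta=\min\{\varepsilon_0/210,\ 1/(5000T)\}.$$
Then (13) and (4) hold, and (14) with Lemma 1 verifies (11). The risk is at least $c\min\{\varepsilon,(\log K)^{-1/2}\}$. Combining each bound with $cK^{-1/2}$ proves the claims for $\mathcal R_K$.

*Step 4. One outcome.* Take the pairs of Step 3 with $\varepsilon_0=1/8$, and redefine $S_2=S_1$ and $\xi_2=0$. This does not change the laws of $(\beta_X,\beta_{Y_1})$. The pairs now lie in $\mathcal P(3,0)$ and $\mathcal P^+(3,0)$, respectively. They give the bounds $c$ and $c(\log K)^{-1/2}$ for $\mathcal R_K^{(1)}$. ∎

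### A.4 Proof of Theorem 2

The upper bound is (10) with $R=10\kappa^{-1/2}$ and $\varepsilon=0$. For the lower bound, we approximately invert convolution with the direct effects.

*Step 1. A general construction.* In both models let $S_1=S_2$, $\Pr(S_1=1)=1/4$ and $(\delta_1,\delta_2)\sim\boldsymbol\eta=\eta\otimes\eta$. Take $\theta_1=\theta_2=\Delta$ in the first and $\theta_1=\theta_2=0$ in the second.

Let $A_0$ be a probability law on $\mathbb R^2$, and suppose that $A_0$ and $\eta$ are $O_*(1)$. Let $\Lambda$ be a signed measure on $\mathbb R^2$ that is $O_*(\ell)$, with $\|\Lambda\|\le\ell$ and $\ell\ge1$. Put
$$\mathcal E=[(0,0)]-\boldsymbol\eta*\Lambda.$$
Let $\tilde D$ and $\tilde\nu$ be the images under $y\mapsto(y,y)$ of $D$ and of the measure in Lemma 1.

For $\Delta\le1/(8\ell T)$, the measure $\sigma=\frac34\Lambda*\tilde\nu$ is $O_*(1)$. Its positive and negative parts have a common mass $m\le1/8$. Define
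$$\mu=\tfrac34[(d,d)]+\boldsymbol\eta*\{\sigma^-+(\tfrac14-m)A_0\},$$
$$\mu'=\tfrac34[(0,0)]+\boldsymbol\eta*\{\sigma^++(\tfrac14-m)A_0\}.$$
Both models satisfy (C1)–(C3) and (4), and
$$\mu-\mu'=\tfrac34\,\boldsymbol\eta*\Lambda*(\tilde D-\tilde\nu)+\tfrac34\,\mathcal E*\tilde D.$$
Write $p-p'=f_1+f_2$ accordingly. Considering which of $|f_1|$ and $|f_2|$ is larger gives
$$\frac{(p-p')^2}{p+p'}\le2|f_1|+\frac{4f_2^2}{p_0},\qquad p_0=\tfrac34\phi+\tfrac18\boldsymbol\eta*A_0*\phi\le p'.$$
By Lemma 1, $\int2|f_1|\le1/(100K^2)$. Writing $f_2$ as an integral of a derivative and using Cauchy–Schwarz gives $\int f_2^2/p_0\le2d^2\mathcal J$, where
$$\mathcal J=\sup_{0\le t\le1}\int\frac{\|\nabla(\mathcal E*\phi)(y-(t,t))\|^2}{p_0(y)}\,dy.$$
So (11) applies if also $\Delta^2\le1/(256K\mathcal J)$. Consequently,
$$\text{minimax risk}\ge c\min\big\{(\ell\sqrt{\log K})^{-1},\ (K\mathcal J)^{-1/2}\big\}.\tag{15}$$

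*Step 2. Small direct effects.* Put $s=\sqrt{\kappa/8}$ and $\eta=\frac23[0]+\frac13[s]$. Its moment generating function vanishes at $(\log2+\pi i)/s$, which has modulus below $10\kappa^{-1/2}$. Let $A_0$ be uniform on the two points $\pm(1,1)$.

For a small constant $c_0\le1/4$, let $J=\lfloor c_0/s^2\rfloor$, which is at least one for small $\kappa$. Define
$$\Lambda=\Lambda_1\otimes\Lambda_1,\qquad\Lambda_1=\tfrac32\sum_{j=0}^{J-1}(-\tfrac12)^j[js].$$
Since $(js)^2\le j/4$ for $j<J$, the measure $\Lambda$ is $O_*(1)$, and we may take $\ell=9$.

Telescoping gives $\eta*\Lambda_1=[0]-(-\frac12)^J[Js]$. Hence $\mathcal E$ is supported on $\{0,Js\}^2$, with $\|\mathcal E\|\le3\cdot2^{-J}$. A Gaussian integral gives $\int\|\nabla\phi(y-y_0)\|^2/\phi(y)\,dy\le Ce^{C\|y_0\|^2}$. By Minkowski's inequality, for small enough $c_0$,
$$\mathcal J\le C4^{-J}e^{CJ^2s^2}\le C2^{-J}\le Ce^{-c/\kappa}.$$
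Substituting in (15) gives the stated bound.

*Step 3. Both models lie in $\mathcal Q(\kappa)$.* It remains to check their coheterogeneity. Given $x$, each $\beta_{Y_l}$ has a mixture component of weight at least $1/8$ and variance at least one. Hence $\tau_l^2\ge1/8$.

The measure $|\Lambda_1|$ is dominated by three times a geometric law of variance $2s^2$. Also, $\tilde\nu$ lies on the diagonal and has norm at most $1/36$. Therefore $\int(y_1-y_2)^2d|\sigma|\le s^2$. The valid instruments and $A_0$ lie on the diagonal, and the direct effects add $s^2/9$. Thus
$$2\tau_1\tau_2(1-\rho_{CH})\le\mathbb E(r_1-r_2)^2\le\mathbb E(\beta_{Y_1}-\beta_{Y_2})^2<2s^2 .$$
This gives $1-\rho_{CH}<8s^2=\kappa$. ∎

### A.5 Proof of Theorem 3

Here all constants, including those in $O_*$, may depend on $v$. For $y\in\mathbb R^2$ and $\operatorname{Re}u>0$, let $\varphi_u(y)=(2\pi u)^{-1}e^{-\|y\|^2/(2u)}$. Apply Step 1 of Appendix A.4 with $\eta=\mathcal N(0,v)$, with $A_0=\varphi_1$, and with $\Lambda$ having density
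$$\Lambda(y)=\sum_{j=0}^{J-1}\frac{(-1-v)^j}{j!}\,\partial_u^j\varphi_u(y)\Big|_{u=1}.$$
Cauchy's estimate on $|u-1|=1/2$ gives $|\Lambda(y)|\le(2+2v)^J\pi^{-1}e^{-\|y\|^2/3}$. We may therefore take $\ell=3(2+2v)^J$.

Put $v_1=1+v+\omega^2$. Variances add under convolution, so $\boldsymbol\eta*\Lambda*\phi$ is the Taylor polynomial of $u\mapsto\varphi_u$ about $v_1$, of degree $J-1$, evaluated at $u=\omega^2$. Thus $\mathcal E*\phi$ is its remainder.

Choose $r$ with $1+v<r<v_1$, and put $q=(1+v)/r<1$. On $|u-v_1|=r$ we have $\operatorname{Re}(1/u)\ge1/(v_1+r)$. Cauchy's estimate gives
$$\|\nabla(\mathcal E*\phi)(y)\|\le Cq^J\|y\|\exp\Big\{-\frac{\|y\|^2}{2(v_1+r)}\Big\}.$$
Since $p_0\ge\varphi_{v_1}/8$ and $v_1+r<2v_1$, it follows that $\mathcal J\le Cq^{2J}$.

Take $J=\lceil\log K/\{4\log(2+2v)\}\rceil$. Then $\ell\le CK^{1/4}$ and $q^J\le K^{-c}$, and (15) proves the theorem. ∎

## References

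Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bowden, J., Davey Smith, G., Haycock, P. C., and Burgess, S. (2016). Consistent estimation in Mendelian randomization with some invalid instruments using a weighted median estimator. *Genetic Epidemiology*, 40:304–314.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38:100–145.

Chattopadhyay, A. and Chatterjee, N. (2026). Improving Mendelian randomization analysis by instrument borrowing from auxiliary outcome traits. arXiv:2607.16086.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50:303–323.

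Guo, Z., Kang, H., Cai, T. T., and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *Journal of the Royal Statistical Society, Series B*, 80:793–815.

Hartwig, F. P., Davey Smith, G., and Bowden, J. (2017). Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. *International Journal of Epidemiology*, 46:1985–1998.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. *Journal of the Optical Society of America A*, 4:180–188.

Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.

Morrison, J., Knoblauch, N., Marcus, J. H., Stephens, M., and He, X. (2020). Mendelian randomization accounting for correlated and uncorrelated pleiotropic effects using genome-wide summary statistics. *Nature Genetics*, 52:740–747.

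Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V. D., and Bi, Y. (2026). Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.
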